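\documentclass{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\ptime{\mathsf{P}}
\def\nl{\mathsf{NL}}
\def\nc{\mathsf{NC}}
\def\win{\mathit{in}}
\def\wout{\mathit{out}}
\def\id{\mathit{id}}
\def\key{\mathit{key}}
\def\Peel{\mathrm{Peel}}

\title{Iterating the Schulze Method:\\ The Parallel Cost of Ranking by Winner Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schulze winners can be found efficiently in parallel, and it has been suggested to extend this to rankings by removing winners repeatedly. We show that the ranking obtained by deleting all Schulze winners in each round is $\ptime$-complete, even for 16 voters. For an unbounded number of voters, the obstacle is axiomatic. Suppose that a ranking rule is independent at the top, i.e., deleting its winners leaves the order of the other candidates unchanged. We prove that the rule is $\ptime$-hard if it never elects a candidate whose worst defeat exceeds its best victory, and also if it satisfies Condorcet consistency and positive involvement. The known $\ptime$-hardness of ranked pairs follows from the mirror image of the first statement. On the positive side, we construct a rule that always elects a Schulze winner, is independent at the top, and ranks $m$ candidates for $n$ voters in parallel time $O(n\log m)$ with polynomially many processors. It relies on a particular way of breaking ties. A polynomially better dependence on $n$ would speed up the parallel evaluation of arbitrary circuits.
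\end{abstract}

\section{Introduction}

Many applications of preference aggregation, such as charts, shortlists and recommendations, ask for more than a winner: they need the best $k$ alternatives in order. When there are many thousands of alternatives, one would like to distribute this computation over many processors. Whether this is possible depends on the voting rule. \citet{CLP} proved that winner determination is $\nl$-complete for the Schulze method \citep{Schulze} and $\ptime$-complete for ranked pairs \citep{Tideman}, and they built a parallel algorithm for Schulze winners. They also remark that a top-$k$ ranking can be obtained by running this algorithm $k$ times, removing the winners after each run.

This remark has two readings. If removed candidates may still be used as inner vertices of paths, one merely lists the layers of the original Schulze relation, which is easy in parallel. If they are deleted from the election, one obtains a different rule, which we call the \emph{iterated Schulze method}. It has a property that the Schulze relation lacks. If the winner turns out to be unavailable, then the runner-up really is the winner among the remaining candidates, and so on down the list. This property is known as \emph{independence at the top}. It is one half of the local independence of irrelevant alternatives of \citet{Young}, and ranked pairs satisfies it.

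Thus, of the two rules compared by \citeauthor{CLP}, the parallelizable one violates independence at the top and the $\ptime$-complete one satisfies it. The goal of this paper is to find out whether this is a coincidence. \emph{Can the iterated Schulze method, or any comparable rule that is independent at the top, be computed efficiently in parallel?}

Unless $\nc=\ptime$, the answer is no, and very little about the Schulze method is needed to prove it. The algorithm of \citeauthor{CLP} starts by discarding every candidate whose worst defeat exceeds its best victory. We show that \emph{every} rule that respects this one test and is independent at the top is $\ptime$-hard. The same holds if the test is replaced by two standard axioms, Condorcet consistency and positive involvement.

These general lower bounds use many voters, and this is unavoidable unless $\nc=\ptime$. We give a parallel algorithm that makes one pass for each distinct majority margin, rather than one for each candidate. It computes a rule that elects Schulze winners and is independent at the top. The treatment of ties is essential here: if all tied winners are deleted together, the problem is $\ptime$-complete already for 16 voters.

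\smallskip
\noindent
{\bf Structure and main results.}
Section~\ref{sect:prelim} fixes the terminology and Section~\ref{sect:conclusion} lists open questions. The results are as follows.
\\[1.1ex]
$\bullet$ In Section~\ref{sect:complexity}, we prove the axiomatic $\ptime$-hardness results and the $\ptime$-completeness of the iterated Schulze method. We also show that, for rules that respect the above test and are independent at the top, $O(D)$ voters suffice to simulate circuits of depth $D$.
\\[1.1ex]
$\bullet$ In Section~\ref{sect:algorithm}, we present the parallel algorithm, which takes time $O(n\log m)$ for $n$ voters and $m$ candidates. For any number of voters, a variant of it is in $\nc$, is still independent at the top, and meets Schulze's winning condition up to a factor $1+\varepsilon$, for any fixed $\varepsilon>0$.

\smallskip
\noindent
{\bf Related work.}
$\ptime$-hardness has been established for several individual rules: STV \citep{CLPS}, ranked pairs \citep[with a proof due to Fitzsimmons, Hassan, and Hemaspaandra]{CLP}, and a number of committee rules \citep{FHH}. The closest result on a whole class of rules that we know is by \citet{BFH}. They show that choosing from the Schwartz set with a fixed tie-breaking order is $\nl$-hard, a bound that leaves room for parallelization. We are not aware of an earlier derivation of $\ptime$-hardness from axioms that polynomial-time rules satisfy.

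Ranking by repeated deletion of winners has been studied for scoring rules by \citet{BBP}, whose terminology we adopt; see also \citet{FBC} for the deletion of losers. The hardness results of \citeauthor{BBP} concern the question whether \emph{some} way of breaking ties gives a prescribed outcome, whereas our axiomatic bounds hold without any ties. Nearly quadratic sequential algorithms for Schulze winners are due to \citet{SVX} and \citet{AEH}. The latter also point out that passing to an induced subgraph can change the Schulze relation. Finally, we rely on a consequence of Condorcet consistency and positive involvement found by \citet{Perez}, which \citet{Holliday} used to prove a (non-computational) impossibility theorem.

\section{Preliminaries}
\label{sect:prelim}

A strongly connected component (SCC) of a digraph is a \emph{source} if no edge enters it from outside. Every vertex counts as reachable from itself. We write $G-X$ for the digraph $G$ without the vertices in $X$, and use the same notation for orders and for single vertices. A \emph{star} is a digraph whose edges all leave, or all enter, one vertex, its centre.

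\subsection{Voting}

A profile $P$ is a list of $n$ linear orders on a set $A$ of $m$ candidates. Candidates have distinct ids, which are positive integers of polynomial size and are kept when other candidates are deleted. The \emph{margin} $\mu(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$; in particular, $\mu(a,a)=0$. A profile is \emph{tie-free} if the margins of all ordered pairs of distinct candidates are different, and hence nonzero.

For $w>0$, let $G_w$ be the digraph on $A$ with the edges $(a,b)$ satisfying $\mu(a,b)\geq w$. For $a\neq b$, let $p(a,b)$ be the largest $w$ such that $b$ is reachable from $a$ in $G_w$, or $0$ if there is none. The \emph{Schulze relation} places $a$ above $b$ if $p(a,b)>p(b,a)$, and its maximal elements are the \emph{Schulze winners}. They always exist \citep{Schulze}. The following familiar description is immediate from the definition:
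\begin{equation}\label{eq:threshold}
\text{$c$ is a Schulze winner}\iff\text{$c$ lies in a source SCC of every $G_w$.}
\end{equation}

A \emph{ranking rule} $f$ maps every profile to a weak order on its candidates. The members of the first indifference class are the \emph{winners}. The rule is \emph{independent at the top} if, whenever the set $W$ of winners of $P$ is not all of $A$, deleting $W$ from all ballots changes the output from $f(P)$ to $f(P)-W$. \emph{Independence at the bottom} is defined likewise with the last class. The \emph{iterated Schulze method} puts all Schulze winners in the first class, deletes them, and continues with the remaining profile. By construction, it is independent at the top.

\begin{example}\label{ex:four}
{\em
Figure~\ref{fig:four} shows the margins and the values $p$ of an election with four candidates. The Schulze relation is the linear order $a,b,c,d$. However, $b$ and $c$ can reach $d$ only through $a$. Once $a$ is deleted, $d$ defeats both remaining candidates. The iterated Schulze method thus returns $a,d,b,c$.
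\hfill$\diamond$
}
\end{example}

\begin{figure}
\centering
$\begin{array}{c|cccc}
\mu & a & b & c & d\\ \hline
a & - & 12 & & 14\\
b & & - & 10 & \\
c & 8 & & - & \\
d & & 6 & 2 & -
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
p & a & b & c & d\\ \hline
a & - & 12 & 10 & 14\\
b & 8 & - & 10 & 8\\
c & 8 & 8 & - & 8\\
d & 6 & 6 & 6 & -
\end{array}$
\caption{The positive margins and the path widths in Example~\ref{ex:four}.}
\label{fig:four}
\end{figure}

The \emph{worst defeat} and the \emph{best victory} of a candidate $c$ are
\[
\win(c)=\max_{x}\mu(x,c)\qquad\text{and}\qquad \wout(c)=\max_{x}\mu(c,x),
\]
where $x$ ranges over the candidates of the current profile, including $c$. We call $c$ \emph{viable} if $\win(c)\leq\wout(c)$. This is the initial test of \citet{CLP}. Following \citet{Holliday}, we call $c$ \emph{defensible} if $\mu(y,c)\leq\win(y)$ for every candidate $y$.

A Schulze winner $c$ has both properties. Indeed, if $\mu(y,c)=w>0$, then $G_w$ contains a path from $c$ to $y$. Its first edge gives $\wout(c)\geq w$ and its last edge gives $\win(y)\geq w$. The same argument applies to ranked pairs, and to Split Cycle \citep{HP} and all its refinements. Minimax winners are defensible as well.

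A rule is \emph{Condorcet-consistent} if a candidate with a positive margin over all others is always the only winner. It satisfies \emph{positive involvement} if a winner remains a winner when a voter who ranks it first is added. We use the following result \citep[see Lemma~2 of][for a short proof]{Holliday}.

\begin{lemma}[\citealp{Perez}]\label{lem:perez}
If a rule is Condorcet-consistent and satisfies positive involvement, then its winners are defensible in every profile of linear orders.
\end{lemma}

To construct profiles, we need three standard tools \citep{McGarvey,Bachmeier}. All of them work in logarithmic space.
\begin{itemize}
\item[(R1)] Given a weak order, two voters produce margin $2$ on its strict pairs and $0$ on its ties: they break the ties in opposite ways.
\item[(R2)] Given vertex-disjoint stars, two voters produce margin $2$ on their edges and $0$ on non-adjacent pairs. The first voter lists the stars and the isolated vertices one after another, placing each centre before or after its leaves as the edges require. The second does the same with the order of these blocks, and of the leaves in each block, reversed.
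\item[(R3)] By applying (R2) to single edges, any antisymmetric assignment of even, polynomially bounded margins is produced by polynomially many voters.
\end{itemize}

\subsection{Parallel Computation and Circuits}

Parallel time refers to a CRCW PRAM with polynomially many processors, and $\nc$ is the class of problems solvable in polylogarithmic parallel time. Hardness refers to log-space many-one reductions. No $\ptime$-hard problem is in $\nc$ unless $\nc=\ptime$.

Our circuits have constant inputs, and their gates are listed in topological order. A NOR gate is true if none of its inputs is true. In particular, a NOR gate without inputs is true, so NOR circuits need no separate constants. A circuit is \emph{layered} if its gates are partitioned into layers $1,\dots,D$ and all inputs of layer $k$ lie in layer $k-1$. Evaluation is $\ptime$-complete both for NOR circuits and for layered circuits with constants in the first layer and binary AND and OR gates in the others \citep{GHR}.

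\section{Computational Complexity}
\label{sect:complexity}

For a ranking rule $f$, we consider the following decision problem.

\begin{center}
{\small
\begin{tabular}{ll}
\toprule
\multicolumn{2}{c}{$f$ \textsc{Comparison}}\\
\midrule
{\bf Instance:} & a profile $P$, candidates $a$ and $b$\\
{\bf Question:} & Is $a$ ranked strictly above $b$ in $f(P)$?\\
\bottomrule
\end{tabular}}
\end{center}

\noindent
We first state the results of this section and then prove them in turn.

\begin{theorem}\label{thm:main}
Let $f$ be a ranking rule that is independent at the top. Suppose that its winners are always viable, or that they are always defensible. Then $f$ \textsc{Comparison} is $\ptime$-hard, and so is deciding whether a given candidate is ranked last. Both statements hold even for tie-free profiles.
\end{theorem}

\begin{corollary}\label{cor:axioms}
Unless $\nc=\ptime$, no ranking rule computable in $\nc$ satisfies Condorcet consistency, positive involvement, and independence at the top.
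\end{corollary}

\begin{corollary}\label{cor:bottom}
Let $f$ be independent at the bottom, and suppose that its last-ranked candidates $c$ always satisfy $\wout(c)\leq\win(c)$. Then deciding whether a given candidate is a winner under $f$ is $\ptime$-hard, even for tie-free profiles.
\end{corollary}

\begin{theorem}\label{thm:depth}
From a layered NOR circuit with $D$ layers and fan-in at most two, one can construct in logarithmic space a profile with at most $54D$ voters and two candidates $t,o$ with the following property. Every ranking rule that is independent at the top and whose winners are always viable ranks $t$ strictly above $o$ if and only if the circuit outputs true.
\end{theorem}

\begin{theorem}\label{thm:iterated}
\textsc{Iterated Schulze Comparison} is $\ptime$-complete. It remains so when restricted to tie-free profiles, and also when restricted to profiles with 16 voters.
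\end{theorem}

\medskip
\noindent
The {\bf construction} behind Theorems~\ref{thm:main} and~\ref{thm:depth} represents a true gate by a candidate who is still present when its value is needed. Negation comes from a cycle $u\to x\to t\to u$ whose weakest edge is $(t,u)$. If $x$ is present, then $u$ is deleted before $t$. If $x$ is absent, then $u$ outlasts $t$. Reading $x$ in this way also deletes $x$, so every value must be read at a single, prescribed time.

Accordingly, a \emph{schedule} with $D$ stages is a NOR circuit in which every gate $u$ has two integers $1\leq b(u)<e(u)\leq D+1$. The gate is computed in stage $b(u)$ and read in stage $e(u)$. Writing $X_k=\{x: e(x)=k\}$, we require that the set $I(u)$ of inputs of $u$ is contained in $X_{b(u)}$, and that $X_{D+1}$ consists of the output gate $o$ only. The schedule is \emph{serial} if $I(u)=X_{b(u)}$ for all $u$.

The candidates are the gates and $D$ further candidates $t_1,\dots,t_D$. We arrange them in the sequence of groups
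\[
X_1,\ \{t_1\},\ X_2,\ \{t_2\},\ \dots,\ X_D,\ \{t_D\},\ X_{D+1}.
\]
Margins within a group are $0$. The other margins are defined as follows, for $k=1,\dots,D$.
\begin{enumerate}
\item If $x\in X_k$ and $x\in I(u)$, then $\mu(u,x)=\alpha_k$. Note that $u$ lies in a later group than $x$.
\item If $x\in X_k$, $y$ lies in a later group, and $x$ is not an input of $y$, then $\mu(x,y)=\beta_k$.
\item If $y$ lies in a later group than $t_k$, then $\mu(t_k,y)=\gamma_k$.
\end{enumerate}
We set $\gamma_k=6(D-k)+2$ and use one of two choices for the other weights:
\[
\text{(V)}\quad \alpha_k=\gamma_k+4,\ \ \beta_k=\gamma_k+2;
\qquad\qquad
\text{(D)}\quad \alpha_k=\gamma_k+2,\ \ \beta_k=\gamma_k+4 .
\]
In both cases, all weights with an index larger than $k$ are smaller than $\gamma_k$.

\begin{lemma}\label{lem:simulation}
Take either any schedule with weights (V), calling viable candidates \emph{eligible}, or a serial schedule with weights (D), calling defensible candidates \emph{eligible}. Delete all candidates in rounds, where each round deletes an arbitrary nonempty set of candidates who are eligible among those still present. If $o$ is true, then the last round deletes only $o$. Otherwise, it deletes only $t_D$.
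\end{lemma}

\noindent
To prove the {\bf correctness of the simulation}, define for $k=1,\dots,D+1$
\[
S_k=\{t_j: j\geq k\}\ \cup\ \{u: b(u)\geq k\}\ \cup\ \{x: b(x)<k\leq e(x),\ x\text{ true}\}.
\]
Then $S_1$ contains all candidates, and $S_{D+1}$ is $\{o\}$ or $\emptyset$ according to whether $o$ is true or false. It therefore suffices to show the following for $k\leq D$: if at some point the set of present candidates is $S_k$, then at some later point it is $S_{k+1}$, and the round just before that point deletes only $t_k$.

Let $T$ be the set of true gates in $X_k$, and let $U$ be the set of false gates $u$ with $b(u)=k$. Thus $U$ consists exactly of the gates that have an input in $T$, and $S_k$ is the disjoint union of $U$, $T$, $\{t_k\}$, and $S_{k+1}$. Every edge whose weight has an index $j<k$ has an endpoint in $X_j\cup\{t_j\}$, which is outside $S_k$. Hence the margins of size at least $\gamma_k$ within $S_k$ are precisely these:
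\begin{itemize}
\item $\alpha_k$, from each $u\in U$ to its inputs in $T$;
\item $\beta_k$, from each $x\in T$ to $t_k$, to all of $S_{k+1}$, and to those $u\in U$ with $x\notin I(u)$;
\item $\gamma_k$, from $t_k$ to all of $U\cup S_{k+1}$.
\end{itemize}
Suppose that the set $S$ of present candidates satisfies $S_{k+1}\cup\{t_k\}\subseteq S\subseteq S_k$. We claim:
\begin{itemize}
\item[(i)] no member of $S_{k+1}$ is eligible;
\item[(ii)] $t_k$ is not eligible if $S\cap T\neq\emptyset$;
\item[(iii)] a gate $x\in S\cap T$ is not eligible if it is an input of some $u\in S$.
\end{itemize}
Consider weights (V) first. Each $y\in S_{k+1}$ has $\win(y)\geq\gamma_k>\wout(y)$. In the situation of (ii), we have $\win(t_k)=\beta_k>\gamma_k\geq\wout(t_k)$. In that of (iii), we have $\win(x)=\alpha_k>\beta_k\geq\wout(x)$. None of these candidates is viable.

Now consider weights (D). If some $x\in T$ is present, then $\win(x)\leq\alpha_k<\beta_k$. Since $x$ defeats $t_k$ and all of $S_{k+1}$ by $\beta_k$, none of them is defensible. If no member of $T$ is present, then $\win(t_k)=0$, and $t_k$ defeats all of $S_{k+1}$ by $\gamma_k>0$. This proves (i) and (ii). For (iii), recall that the schedule is serial, so every member of $T$ is an input of $u$. Hence $\win(u)=\gamma_k<\alpha_k=\mu(u,x)$, and $x$ is not defensible.

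By (i), no member of $S_{k+1}$ is deleted before or together with $t_k$. By (ii), all of $T$ is deleted strictly before $t_k$. By (iii), each $u\in U$ is deleted strictly before its inputs in $T$, of which there is at least one. So $t_k$ is deleted alone, and exactly $S_{k+1}$ remains. This proves Lemma~\ref{lem:simulation}.

\medskip
\noindent
For the {\bf P-hardness} in Theorem~\ref{thm:main}, take a NOR circuit with gates $g_1,\dots,g_D$ and output $g_D$. For every wire from $g_j$ to $g_k$, create a gate $u$ with $b(u)=j$ and $e(u)=k$. Add a gate $o$ with $b(o)=D$ and $e(o)=D+1$, and put $I(u)=X_{b(u)}$ for all gates. This schedule is serial, and by induction every gate $u$ has the value of $g_{b(u)}$. Choose weights (V) or (D) according to the assumption on $f$.

To remove ties, number the pairs $(x,y)$ with $\id(x)<\id(y)$ from $1$ to $\binom m2$. For the $j$-th pair, let
\[
\mu'(x,y)=-\mu'(y,x)=m^2\mu(x,y)+2j .
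\]
The values of $\mu$ are even and $2j<m^2$. Hence $\mu'$ is even and tie-free, and it preserves every strict inequality between two values of $\mu$. A failure to be viable or defensible is expressed by such strict inequalities. Therefore, in any set of candidates, whoever is eligible under $\mu'$ is eligible under $\mu$.

Let $P$ be a profile with margins $\mu'$, constructed by (R3). By independence at the top, each class of $f(P)$ is the set of winners after the preceding classes have been deleted. So the classes form a sequence of rounds as in Lemma~\ref{lem:simulation}. If the circuit outputs true, then $o$ alone is ranked last; otherwise $t_D$ alone is. This proves Theorem~\ref{thm:main}.

Note that a short prefix of the ranking is already hard to compute. Append polynomially many stages in which no gate is computed, and postpone $e(o)$ to the end. A true $o$ is still last. A false $o$ is still deleted in stage $D$, before any of the new candidates. Thus, for each fixed $0<\delta<1$, it is $\ptime$-hard to decide whether a candidate is among the top $\lceil m^\delta\rceil$.

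\medskip
\noindent
The {\bf two corollaries} follow quickly. Corollary~\ref{cor:axioms} combines Theorem~\ref{thm:main} with Lemma~\ref{lem:perez}. None of its three axioms can be omitted. Sorting by minimax score satisfies the first two, copying the first ballot satisfies the last two, and the rule of Corollary~\ref{cor:approx} below satisfies the first and the last. All three rules are in $\nc$.

For Corollary~\ref{cor:bottom}, consider the rule that reverses all ballots, applies $f$, and reverses the result. It is independent at the top and its winners are viable. Its last-ranked candidates are the winners of $f$ on the reversed profile, so Theorem~\ref{thm:main} applies.

Corollary~\ref{cor:bottom} gives an axiomatic reason for the hardness of ranked pairs. That rule inserts pairs in order of decreasing margin, say with ties broken lexicographically by id, and skips a pair if it would close a cycle. The last-ranked candidate $c$ has no inserted outgoing edge, so deleting $c$ affects no decision on other pairs. Moreover, each pair $(c,y)$ was skipped because of an already inserted path from $y$ to $c$, whose last edge shows $\win(c)\geq\mu(c,y)$. Both assumptions of the corollary are therefore met.

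\medskip
\noindent
For the {\bf number of voters} in Theorem~\ref{thm:depth}, we may assume that the last layer contains only the output $o$. The circuit becomes a schedule by setting $b(u)=k$ and $e(u)=k+1$ for every gate $u$ in layer $k$. We take weights (V) and $t=t_D$. By Lemma~\ref{lem:simulation}, it remains to produce these margins with at most $54D$ voters.

First disregard the wires. Number the groups from $1$ to $2D+1$, and let $(w_1,\dots,w_{2D+1})=(\beta_1,\gamma_1,\dots,\beta_D,\gamma_D,0)$, a decreasing sequence of even numbers. For each $i\leq 2D$, consider the weak order that lists the first $i$ groups in order, followed by one class containing everybody else. Apply (R1) to it $(w_i-w_{i+1})/2$ times. Then group $i$ defeats all later groups by $w_i$, and we have used $w_1<6D$ voters.

We still have to add $\alpha_k+\beta_k\leq 12D$ to the margin of each pair $(u,x)$ with $u$ in layer $k$ and $x\in I(u)$. Split these pairs into four sets, according to the parity of $k$ and to whether $x$ is the first or the second input of $u$. Each set forms vertex-disjoint stars. For each set and each $j=1,\dots,6D$, apply (R2) to its pairs with $\alpha_k+\beta_k\geq 2j$. This takes $48D$ voters and proves Theorem~\ref{thm:depth}.

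\medskip
\noindent
We turn to the {\bf iterated Schulze method}. Membership in $\ptime$ is clear, and hardness for tie-free profiles is a case of Theorem~\ref{thm:main}. With 16 voters, there are too few margins for the construction above. Instead, we encode a truth value by the \emph{time} at which a candidate is deleted. The simultaneous deletion of tied winners keeps all gates synchronised.

Take a layered AND/OR circuit with $D$ layers and output $o$ in layer $D$. By adding a chain of OR gates, we may assume that layer $D$ also contains a gate $o'\neq o$ that is known to be true. We use \emph{strong} edges of margin $4$ and \emph{weak} edges of margin $2$; all other pairs are tied. Every gate is a candidate, and we add the following.
\begin{enumerate}
\item A true constant $g$ gets a helper candidate $g_1$ and a strong edge $(g_1,g)$. A false constant gets no helper.
\item A gate $g$ with inputs $x_1,x_2$ gets two helpers $g_1,g_2$ and strong edges $(x_1,g_1)$, $(x_2,g_2)$, $(g_1,g)$. If $g$ is an OR gate, we add the strong edge $(g_2,g)$. If $g$ is an AND gate, we add the weak edge $(g_2,g_1)$ and call $g_1$ \emph{special}. All gates and all other helpers are \emph{regular}.
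\item There are two more candidates $z$ and $h$. Every gate and every helper has a strong edge to $z$, there is a strong edge $(z,h)$, and $h$ has a weak edge to every regular candidate.
\end{enumerate}
The strong edges split into three families of vertex-disjoint stars: the edges from gates to helpers, the edges from helpers to gates together with $(z,h)$, and the edges into $z$. The weak edges split into two: those leaving $h$, and the others. By (R2), the margins are produced by $3\cdot4+2\cdot2=16$ voters.

The strong edges form an acyclic graph. So, by (\ref{eq:threshold}), a present candidate is a Schulze winner if and only if it has no strong edge from a present candidate and lies in a source SCC of the graph of all present edges.

For a regular candidate $x$, let $r(x)=1+\max r(y)$, where $y$ ranges over the tails of the strong edges into $x$ and the empty maximum is $0$. For the special helper of an AND gate $g$, let
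\[
r(g_1)=\min\{r(x_1)+1,\ r(g_2)\}.
\]
Then $r(g)=2+\max\{r(x_1),r(x_2)\}$ for OR gates and $r(g)=2+\min\{r(x_1),r(x_2)\}$ for AND gates. By induction, a gate in layer $k$ has $r=2k-1$ if it is false and $r=2k$ if it is true. In particular, every AND gate satisfies
\begin{equation}\label{eq:and}
r(x_1)\leq r(x_2)+1=r(g_2).
\end{equation}

Let $A_j$ consist of $z$, $h$, and the candidates with $r\geq j$. Within $A_j$, every candidate is reachable from $z$: regular ones through $h$, and a special helper $g_1$ through $h$ and $g_2$, because $r(g_2)\geq r(g_1)$. Suppose that the present candidates are $A_j\neq\{z,h\}$. We claim that the next one or two rounds delete exactly the candidates with $r=j$, and that all regular ones among them are deleted in the first of these rounds.

Every gate or helper in $A_j$ has an edge to $z$, and $h$ has an edge to at least one of them. So $A_j$ is strongly connected, and the winners are the candidates without a strong edge from $A_j$. These are the regular candidates with $r=j$ and the special helpers $g_1\in A_j$ with $r(x_1)<j$; the latter also have $r=j$. Suppose that some candidates with $r=j$ survive this round. Each of them is a special helper $g_1$ with $r(x_1)\geq j$. Then $r(g_2)=j$, and (\ref{eq:and}) gives $r(x_1)=j$. As $x_1$ and $g_2$ are regular, both have just been deleted, so $g_1$ has no incoming edge left. It reaches all of $A_{j+1}$ through $z$. Hence these survivors are precisely the winners of the next round, which proves the claim.

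Since $A_1$ contains all candidates, the regular candidates are ranked by increasing $r$, with a tie exactly when their values of $r$ agree. Therefore $o$ is ranked strictly above $o'$ if and only if $o$ is false. As $\ptime$ is closed under complement, Theorem~\ref{thm:iterated} follows.

\section{Computation of a Ranking for Few Voters}
\label{sect:algorithm}

In this section, we show that the obstacle in the last proof disappears if Schulze winners are deleted one at a time and ties among them are broken suitably.

\begin{theorem}\label{thm:algorithm}
There is a ranking rule that outputs linear orders, always elects a Schulze winner, is independent at the top, and can be computed in parallel time $O(d\log m+\log(nm))$, where $d\leq n$ is the number of distinct positive margins. For every fixed $n$, its \textsc{Comparison} problem is in $\nl$.
\end{theorem}

Thus each candidate in the output is a Schulze winner among itself and the candidates below it. The time is $O(n\log m)$, which is polylogarithmic for polylogarithmically many voters. Suppose that some rule with Schulze winners and independence at the top could be computed in parallel time $n^{1-\delta}\log^{O(1)}(nm)$, for a fixed $\delta>0$. By Theorem~\ref{thm:depth}, all layered NOR circuits of fan-in two, size $s$, and depth $D$ could then be evaluated in parallel time $D^{1-\delta}\log^{O(1)}s$. No such speed-up is known.

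The idea of our algorithm is to exchange two loops. By (\ref{eq:threshold}), the direct method examines all thresholds for the first position, then all thresholds for the second position, and so on. Algorithm~\ref{alg:overall} instead treats one threshold at a time, for all positions at once. It maintains a linear order $\pi$, and this order is the only information that one pass hands to the next. The algorithm uses nothing but the margins, so it applies equally to ballots with ties.

\begin{algorithm}
\caption{Ranking by Thresholds}
\label{alg:overall}
\begin{algorithmic}
\small
\State let $w_1>\dots>w_d$ be the distinct positive margins;
\State $\pi_0$ = the candidates in order of increasing id;
\For{$i=1,\dots,d$}
  \State $\pi_i=\Peel(G_{w_i},\pi_{i-1})$;
\EndFor
\State output $\pi_d$;
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{$\Peel(G,\pi)$}
\label{alg:peel}
\begin{algorithmic}
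\small
\For{{\bf each} vertex $x$ in parallel}
  \State $C(x)$ = the SCC of $x$ in $G-\{y : y\text{ precedes }x\text{ in }\pi\}$;
\EndFor
\For{{\bf each} vertex $x$ in parallel}
  \State $B(x)=\{y\neq x: x\in C(y)\}$;
  \State $K(x)$ = the set of vertices reachable from $x$ in $G-B(x)$;
  \State $\key(x)=\sum_{y\in K(x)}2^{-\id(y)}$;
\EndFor
\State return the vertices in order of decreasing key;
\end{algorithmic}
\end{algorithm}

A {\bf single pass} is shown in Algorithm~\ref{alg:peel}. The sets $C(x)$ are a vertex-ordered version of the hierarchy of strong components of \citet{Tarjan}, and sorting by reachable sets is a classical way to sort topologically in parallel \citep[see][]{Cook}.

To see what the pass computes, call a vertex a \emph{leader} of $(G,\pi)$ if it is the $\pi$-first vertex of a source SCC of $G$. A \emph{peeling} of $(G,\pi)$ deletes all vertices one by one, always choosing a leader of the remaining graph. There may be many peelings, but the part of the graph that a vertex reaches when it is deleted is the same in all of them.

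\begin{lemma}\label{lem:peel}
Let $G$ be a digraph and $\pi$ a linear order of its vertices.
\begin{itemize}
\item[(a)] In every peeling, just before $x$ is deleted, the SCC of $x$ is $C(x)$ and the set of vertices reachable from $x$ is $K(x)$.
\item[(b)] The keys are distinct, and $\Peel(G,\pi)$ is a peeling of $(G,\pi)$.
\item[(c)] If $x$ is any leader of $(G,\pi)$, then $\Peel(G-x,\pi-x)=\Peel(G,\pi)-x$.
\item[(d)] $\Peel(G,\Peel(G,\pi))=\Peel(G,\pi)$.
\end{itemize}
\end{lemma}

For (a), we first show that at all times every SCC equals $C(v)$, where $v$ is its $\pi$-first vertex. This holds initially, since removing the vertices that precede $v$ does not touch the SCC. Deleting a leader $x$ changes only the component $C(x)$. Let $Z\subseteq C(x)\setminus\{x\}$ be a new SCC with first vertex $v$. Clearly $Z\subseteq C(v)$. Conversely, $C(v)$ is strongly connected, meets $C(x)$, and consists of vertices after $x$. So it is contained in $C(x)\setminus\{x\}$. In particular it is still present, and thus $C(v)=Z$.

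Now consider the moment just before $x$ is deleted. Every $y\in B(x)$ has already been deleted, because at its deletion its SCC $C(y)$ contains $x$. Hence everything reachable from $x$ lies in $K(x)$. For the converse, suppose that a path from $x$ in $G-B(x)$ contains a deleted vertex, and let $y$ be the vertex of this path that was deleted first. Just before that deletion, $x$ reached $y$, and $y$ lay in the source SCC $C(y)$. Therefore $x\in C(y)$, i.e., $y\in B(x)$, a contradiction.

For (b), consider the peeling that always deletes a leader $x$ of largest key. Any current leader $y$ could be deleted next, so by (a) the set $K(y)$ is the set currently reachable from $y$. If $y\neq x$, this set does not contain $x$. Different sets have different keys, so $\key(y)<\key(x)$. Further, a vertex $v$ that becomes a leader through the deletion of $x$ was reachable from $x$: its new SCC either was part of $C(x)$ or had an incoming edge from $x$. Hence $K(v)\subseteq K(x)\setminus\{x\}$ and $\key(v)<\key(x)$. The keys thus decrease strictly along this peeling, which therefore equals $\Peel(G,\pi)$.

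For (c), note that $x$ followed by a peeling of $(G-x,\pi-x)$ is a peeling of $(G,\pi)$. By (a), every other vertex has the same key in both instances.

For (d), let $\pi'=\Peel(G,\pi)$. Deleting the vertices in the order $\pi'$ always removes a vertex of a source SCC, and this vertex is $\pi'$-first among all remaining ones. So $\pi'$ is a peeling of both $(G,\pi)$ and $(G,\pi')$. By (a), the keys again agree. This proves Lemma~\ref{lem:peel}.

\medskip

For the {\bf correctness} of Algorithm~\ref{alg:overall}, write $H_i=G_{w_i}$ and let $H_0$ be the edgeless graph, so that $H_0\subseteq H_1\subseteq\dots\subseteq H_d$. Let $x$ be the first candidate of $\pi_d$. It need not be first in the earlier orders. We claim, however, that
\begin{equation}\label{eq:leader}
\text{$x$ is a leader of $(H_i,\pi_{i-1})$ for every $i=1,\dots,d$.}
\end{equation}
For $i=d$, this follows from Lemma~\ref{lem:peel}(b). Suppose that it holds for $i+1$. Then $x$ is the $\pi_i$-first vertex of a source SCC $Z$ of $H_{i+1}$. No edge of $H_i$ enters $Z$ either, so $Z$ contains every vertex that reaches $x$ in $H_i$. In the peeling $\pi_i$ of $(H_i,\pi_{i-1})$, the vertex $x$ is the first member of $Z$ to be deleted. At that moment, all paths of $H_i$ that end in $x$ are intact, and $x$ is a leader. Its SCC and the edges entering that SCC are the same as at the start, so $x$ was a leader from the start. This proves (\ref{eq:leader}). In particular, $x$ lies in a source SCC of every $G_w$, and by (\ref{eq:threshold}) it is a Schulze winner.

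For {\bf independence at the top}, delete $x$ and run the algorithm with the old thresholds $w_1,\dots,w_d$. By (\ref{eq:leader}) and Lemma~\ref{lem:peel}(c), it successively produces $\pi_0-x,\ \pi_1-x,\ \dots,\ \pi_d-x$. The actual run on the smaller profile differs only in that it skips each $w_i$ that no longer occurs as a margin. For such an $i$ we have $H_i-x=H_{i-1}-x$, and pass $i$ has no effect. This follows from Lemma~\ref{lem:peel}(d) if $i>1$; if $i=1$, it holds because a pass on an edgeless graph sorts by id. The output on the smaller profile is therefore $\pi_d-x$.

As to the {\bf running time}, the margins can be computed and sorted in parallel time $O(\log(nm))$. A pass consists of two batches of $m$ independent transitive closure computations and one sort, and so takes parallel time $O(\log m)$. It can also be carried out in logarithmic space with a reachability oracle. Such functions are closed under composition, and their output bits are decidable in $\nl$ by the Immerman--Szelepcs\'enyi Theorem. For fixed $n$, there are only constantly many passes. This completes the proof of Theorem~\ref{thm:algorithm}.

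\medskip

Finally, {\bf rounding the margins} makes the number of passes logarithmic for any electorate.

\begin{corollary}\label{cor:approx}
For every fixed $\varepsilon>0$, there is a ranking rule computable in $\nc$ that is Condorcet-consistent, is independent at the top, and whose winner $c$ satisfies $p(y,c)\leq(1+\varepsilon)\,p(c,y)$ for all $y\neq c$.
\end{corollary}

To see this, assume that $\varepsilon$ is rational. Round each positive margin down to a power of $1+\varepsilon$ and run Algorithm~\ref{alg:overall} on the rounded weights. There are $O(\log n)$ passes. Rounding commutes with deleting candidates, so independence at the top is retained. The rounded path widths $p'$ satisfy $p'\leq p\leq(1+\varepsilon)p'$, and the winner has $p'(y,c)\leq p'(c,y)$. This gives the stated inequality. If some $y\neq c$ defeated all other candidates, we would have $p(y,c)>0=p(c,y)$, so the rule is Condorcet-consistent.

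The winner of this rule satisfies $\win(c)\leq(1+\varepsilon)\wout(c)$ and $\mu(y,c)\leq(1+\varepsilon)\win(y)$ for all $y$. Hence, unless $\nc=\ptime$, neither viability nor defensibility in Theorem~\ref{thm:main} can be relaxed by a constant factor.

\section{Conclusion and Directions for Future Work}
\label{sect:conclusion}

The Schulze relation can be computed in parallel because its ranking need not survive the withdrawal of the winner. Once this is required, every rule with viable winners, and every rule with defensible winners, is $\ptime$-hard. The requirement can still be met in parallel if there are few voters or if margins are compared only approximately.

Several questions remain. With a constant number of voters, deleting all tied Schulze winners is $\ptime$-complete, whereas our tie-breaking is in $\nl$. We do not know the complexity of always deleting the Schulze winner with the smallest id. Our algorithm also uses many transitive closure computations and has not been tested experimentally; a version with little memory per vertex, as in Pregel, would be needed for very large data sets. Finally, it would be interesting to know whether other standard axioms can take the place of positive involvement in Corollary~\ref{cor:axioms}.

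\end{document}
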